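\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm2e,framed}

\newcommand{\Expect}[1]{{\bf E}\left[#1\right]}
\newcommand{\Prob}[1]{{\bf Pr}\left[#1\right]}
\newcommand{\Var}[1]{{\bf Var}\left[#1\right]}
\newcommand{\FNorm}[1]{\left\|#1\right\|_F}
\newcommand{\TNorm}[1]{\left\|#1\right\|_2}
\newcommand{\TNormS}[1]{\left\|#1\right\|_2^2}
\newcommand{\LNormS}[1]{\left\|#1\right\|_L^2}
\newcommand{\INorm}[1]{\left\|#1\right\|_\infty}
\newcommand{\rms}[1]{\left\|#1\right\|_{\rm rms}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\noindent {\em Proof:}}{\hspace*{\fill}\mbox{$\diamond$}\par\medskip}

\begin{document}

\title{Calibrated Leverage Sampling, Unbiased Edge Deletion, and\\
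Optimal Sparsifiers for Linear Equation Solving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of linear equations in the Laplacian of an $n$-vertex graph can be
solved approximately by solving it on a random reweighted subgraph.
Drineas and Mahoney showed that $O(\frac n\epsilon\log\frac n\epsilon)$ edges
give relative squared error $\epsilon$ in the energy norm, with probability
$2/3$. The sparsifiers of Batson, Spielman, and Srivastava reduce the count to
$4n/\epsilon$, and no spectral sparsifier can in general go below
$(2-o(1))n/\epsilon$. We present two results. The first determines the true
threshold: as $\epsilon\to0$, $(1+o(1))n/\epsilon$ edges suffice with
probability $1-o(1)$, and $(1-o(1))n/\epsilon$ edges are necessary for any
constant probability of success. The second is an edge-deletion process whose
solutions are exactly unbiased. After rescaling, it has mean squared error at
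most $\epsilon$ with at most $n/\epsilon$ edges in expectation, for every
$\epsilon\in(0,1)$. With $O(\frac n\epsilon\log n)$ edges it is also accurate
in the maximum norm whenever the right-hand side has a single sink. Spectral
approximation does not imply this last guarantee, and we show that its edge
count is optimal as well.
\end{abstract}

\section{Introduction}

Since the work of Spielman and Teng~\cite{ST04}, graph sparsification has been
a standard ingredient of algorithms for Laplacian linear systems. Drineas and
Mahoney~\cite{DM10} analyzed its most direct use: sample edges according to
their statistical leverage scores, solve the sampled system once, and return
the answer. In this paper we ask how many edges such a method really needs,
and in what sense its answer can be made accurate.

Our main result, in Section~\ref{sxn:main}, is the sharp form of their
theorem, including the leading constant. The optimal number of edges turns out
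to be half of what any argument through spectral approximation must use.
Our second result, in Section~\ref{sxn:deletion}, is a different algorithm that
gives a non-asymptotic bound with the same constant, has no bias, and can
control the error at every vertex.

\subsection{Laplacian matrices and their reweightings}

Let $G$ be an undirected graph with $n$ vertices, $m\ge1$ edges, and weights
$w_e>0$. Write $1_v$ for the indicator vector of a vertex $v$, and
$B_e=1_u-1_v$ for an arbitrarily oriented edge $e=uv$. The Laplacian is
$L=\sum_e w_eB_eB_e^T=\Phi^T\Phi$, where $\Phi$ has rows $\sqrt{w_e}B_e^T$.
Let $\rho\le n-1$ be its rank, let $\Phi=U\Sigma V^T$ be the thin SVD, and let
$u_e\in\R^\rho$ be the row of $U$ indexed by $e$. Put
$$A_e=u_eu_e^T,\qquad \ell_e=\TNormS{u_e}=w_eB_e^TL^\dagger B_e.$$
The $\ell_e$ are the leverage scores. We have $\sum_eA_e=I$ and
$\sum_e\ell_e=\rho$.

A \emph{reweighted subgraph} is given by multipliers $s_e\ge0$. Its edges are
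those with $s_e>0$, and its Laplacian is
$$\tilde L=\sum_es_ew_eB_eB_e^T=V\Sigma M\Sigma V^T,\qquad M=\sum_es_eA_e.$$
For $b\in\R^n$ let $x_{opt}=L^\dagger b$ and
$\tilde x_{opt}=\tilde L^\dagger b$, and write $\LNormS{x}=x^TLx$.
(In~\cite{DM10} this quadratic form is denoted by $\|x\|_L$, so our $\epsilon$
is the same as theirs.) If $M$ is invertible, then
$\tilde L^\dagger=V\Sigma^{-1}M^{-1}\Sigma^{-1}V^T$. Hence, with
$z=\Sigma^{-1}V^Tb$,
\begin{equation}\label{eqn:normalized}
\LNormS{x_{opt}}=\TNormS{z},\qquad
\LNormS{x_{opt}-\tilde x_{opt}}=\TNormS{M^{-1}z-z}.
\end{equation}

\subsection{An overview of the problem}

\begin{problem}\label{prob:main}
\textsc{[Sparsify and solve]}
Given $G$ and $\epsilon\in(0,1)$, but not $b$, construct a random reweighted
subgraph with as few edges as possible such that, for each fixed $b\in\R^n$,
\begin{equation}\label{eqn:goal}
\LNormS{x_{opt}-\tilde x_{opt}}\le\epsilon\LNormS{x_{opt}}
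\end{equation}
holds with probability at least $2/3$.
\end{problem}

Theorem~1 of~\cite{DM10} solves Problem~\ref{prob:main} with
$O(\frac n\epsilon\log\frac n\epsilon)$ edges. As in Spielman and
Srivastava~\cite{SS11}, the proof shows that $\tilde L$ is a spectral
approximation to $L$, that is, $\TNorm{M-I}=O(\sqrt\epsilon)$. Better spectral
sparsifiers therefore give better bounds. After rescaling, the theorem of
Batson, Spielman, and Srivastava~\cite{BSS12} gives
$\lceil4\rho/\epsilon\rceil$ edges, and we know of no published bound with a
smaller leading constant that holds uniformly in $n$. Sparsifiers of the same
order of size can be built in nearly-linear time~\cite{LS17,Vau26}. This route
has a limit: Srivastava and Trevisan~\cite{ST18} proved a lower bound that
amounts to $(2-o(1))n/\epsilon$ edges for subgraphs that satisfy
eqn.~(\ref{eqn:goal}) for all $b$ at once.

Several earlier results exploit the fact that $b$ is fixed. The variance
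calculation for sampled matrix products~\cite{DKM06} shows that $r$
leverage-score samples give $\Expect{\TNormS{(M-I)z}}\le(\rho/r)\TNormS z$.
This suggests the value $n/\epsilon$, but two obstacles remain. First, the
sample may be disconnected unless $r=\Omega(n\log n)$. Second, the error need
not concentrate around its mean, and Markov's inequality loses a factor of
three. Cohen, Kyng, Pachocki, Peng, and Rao~\cite{CKPPR14} avoid the logarithm
in preconditioning by adding a base graph and measuring the scores against it.
Volume sampling~\cite{DW18,DWH18} gives unbiased estimators, with
$O(n\log n+n/\epsilon)$ samples for least-squares regression.

The time needed to solve a Laplacian system by arbitrary means is a separate
question, for which we refer to Jambulapati and Sidford~\cite{JS21}. Our
algorithms run in polynomial time, and we claim no improvement in speed.

\subsection{Solving Laplacian systems with $n/\epsilon$ edges}

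Our main algorithm samples about $n/\epsilon$ edges by leverage scores and then
adds two much smaller graphs, one for each of the obstacles above.
Theorem~\ref{thm:main} shows that it uses $(1+o(1))n/\epsilon$ edges and
succeeds with probability $1-o(1)$, where both error terms depend only on
$\epsilon$. Theorem~\ref{thm:lower} shows that $(1-5\sqrt\epsilon)n/\epsilon$
edges do not suffice.

Our second algorithm deletes and reweights edges one at a time.
Theorem~\ref{thm:deletion} shows that it attains eqn.~(\ref{eqn:goal}) in mean
square with at most $n/\epsilon$ edges in expectation, with no lower-order
term. Theorem~\ref{thm:max} shows that, within the edge budget of~\cite{DM10}
up to a constant, it also gives
\begin{equation}\label{eqn:maxgoal}
\INorm{x_{opt}-\tilde x_{opt}}^2\le\epsilon\INorm{x_{opt}}^2
\end{equation}
for each $b$ with a single sink; a general $b$ costs a factor $\kappa(b)$ that
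measures cancellation. Theorem~\ref{thm:maxlower} shows that the logarithm,
which is unnecessary for eqn.~(\ref{eqn:goal}), is necessary for
eqn.~(\ref{eqn:maxgoal}).

\section{An algorithm with the optimal number of edges}\label{sxn:main}

In this section we describe the main algorithm, bound its error, and discuss
its running time. We then prove the matching lower bound.

\subsection{Our main algorithm}

We use Theorem~\ref{thm:bss} of the Appendix as a subroutine. Given multipliers
$a\ge0$ and $\delta\in(0,1)$, the call $\textsc{BSS}(a,\delta)$ returns
multipliers $s\ge0$, at most $\lceil4\rho/\delta^2\rceil$ of them nonzero, with
$$(1-\delta)\sum_ea_eA_e\preceq\sum_es_eA_e\preceq(1+\delta)\sum_ea_eA_e.$$
On $\rho\times\rho$ matrices with the inner product $\ip XY=\tr(X^TY)$, define
the positive semidefinite operator
$$\mathcal T(Y)=\sum_e\frac{\ip{A_e}Y}{\ell_e}A_e .$$

\begin{algorithm}[ht]
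\begin{framed}
\textbf{Input:} A Laplacian $L$, a vector $b\in\R^n$, and
$\epsilon\in(0,2^{-9}]$.

\textbf{Output:} A reweighted subgraph $\tilde L$ and $\tilde x_{opt}\in\R^n$.

\begin{enumerate}
\item Set $\gamma=\epsilon^{1/9}$, $t=\epsilon/(1+\gamma^{1/3})^2$,
$\delta=\sqrt{t/\gamma}$, and $\alpha=1-\gamma-\gamma^2$.
\item Let $s^{(1)}=\textsc{BSS}({\bf1},\delta)$.
\item Independently for each edge, let $\xi_e=1/p_e$ with probability
$p_e=\min\{1,\ell_e/t\}$, and $\xi_e=0$ otherwise.
\item Compute
$$X=\sum_e(\xi_e-1)A_e,\quad X'=\gamma(\mathcal T+\gamma)^{-1}(X),\quad
c_e=\frac{\ip{A_e}{X'}}{\gamma\ell_e}.$$
Let $\bar c_e$ be the point of $[-\gamma^2,\gamma^2]$ nearest to $c_e$.
\item Let $s^{(2)}=\textsc{BSS}(\gamma^2{\bf1}-\alpha\bar c,\delta)$.
\item Set $s=\alpha\xi+\gamma s^{(1)}+s^{(2)}$.
\item If $\xi$ has more than $(1+\gamma)\rho/t$ nonzero entries, reset
$s=s^{(1)}$.
\item Return $\tilde L=\sum_es_ew_eB_eB_e^T$ and
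$\tilde x_{opt}=\tilde L^\dagger b$.
\end{enumerate}
\end{framed}
\caption{Calibrated leverage-score sampling.}\label{alg:main}
\end{algorithm}

Almost all the edges of Algorithm~\ref{alg:main} come from the sample $\xi$.
The graph $s^{(1)}$ keeps $M$ away from singularity, much as the base graph
does in~\cite{CKPPR14}. The graph $s^{(2)}$ cancels the sampling error $X$ in
the directions where its variance is large, leaving approximately $X'$. The
remaining error is spread over many directions, and so its norm concentrates.
Adjusting a sample to match known totals is called calibration in survey
sampling~\cite{DS92}; degree-preserving sparsification~\cite{CGPSSW18} reduces
variance in a related way.

\subsection{Approximation accuracy}

\begin{theorem}\label{thm:main}
For every graph $G$ and every $\epsilon\in(0,2^{-9}]$, the subgraph constructed
by Algorithm~\ref{alg:main} does not depend on $b$ and always has at most
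$$\left(1+O(\epsilon^{1/27})\right)\frac n\epsilon$$
edges. For each $b\in\R^n$, with probability at least $1-O(\epsilon^{1/27})$,
$$\LNormS{x_{opt}-\tilde x_{opt}}\le\epsilon\LNormS{x_{opt}}.$$
The implied constants are absolute.
\end{theorem}

\begin{Proof}
Note that $\gamma\le1/2$, $t\le\gamma^9$, and $\delta\le\gamma^4$. The number of
edges is at most
$(1+\gamma)\rho/t+2\lceil4\gamma\rho/t\rceil\le(1+11\gamma)\rho/t$, which gives
the first claim. The number of nonzero entries of $\xi$ has mean and variance
at most $\rho/t$, so the reset at Step~7 has probability at most
$t/(\gamma^2\rho)\le\gamma$. It remains to analyze the multipliers of Step~6.
By eqn.~(\ref{eqn:normalized}), we must bound $\TNorm{M^{-1}z-z}$ for a fixed
unit vector $z$. For a random vector or scalar $y$, write
$\rms y=(\Expect{\TNormS y})^{1/2}$.

We first record the second moments of $X$ and $X'$. The operator
$\mathcal F=\gamma(\mathcal T+\gamma)^{-1}$ is a self-adjoint contraction.
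Write $X=\sum_eX_e$ and $X'=\sum_eX'_e$, where $X_e=(\xi_e-1)A_e$ and
$X'_e=\mathcal F(X_e)$. The pairs $(X_e,X'_e)$ are independent with mean zero,
and
\begin{equation}\label{eqn:summands}
\FNorm{X'_e}\le\FNorm{X_e}=|\xi_e-1|\ell_e\le t.
\end{equation}
Since $\Var{\xi_e}\le t/\ell_e$, we have
$\Expect{\ip XY^2}\le t\ip Y{\mathcal T(Y)}$ for every fixed $Y$. Apply this to
$\mathcal F(Y)$, and use $\gamma^2\mu/(\mu+\gamma)^2\le\min\{\mu,\gamma/4\}$ for
each eigenvalue $\mu$ of $\mathcal T$, to get
\begin{equation}\label{eqn:cov}
\Expect{\ip{X'}Y^2}\le t\min\left\{\ip Y{\mathcal T(Y)},\
\frac\gamma4\FNorm Y^2\right\}.
\end{equation}
For a fixed vector $y$ we have $\sum_e\TNormS{A_ey}/\ell_e=\TNormS y$. Summing
the two variance bounds over $Y=ay^T$, with $a$ running through an orthonormal
basis, therefore gives
\begin{equation}\label{eqn:second}
\Expect{\TNormS{Xy}}\le t\TNormS y,\qquad \Expect{\TNormS{X'y}}\le t\TNormS y.
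\end{equation}

Next, we show that $\TNorm{X'z}$ rarely exceeds $\sqrt t$ by much. Let $\Lambda$
be the covariance matrix of $X'z$. By eqns.~(\ref{eqn:cov})
and~(\ref{eqn:second}), $\tr\Lambda\le t$ and $\TNorm\Lambda\le\gamma t/4$. In
$$\TNormS{X'z}=\sum_e\TNormS{X'_ez}+\sum_{e\ne f}\ip{X'_ez}{X'_fz}$$
the two sums are uncorrelated. The first has variance at most $t^3$, by
eqn.~(\ref{eqn:summands}), and the second has variance at most
$2\tr(\Lambda^2)\le\gamma t^2/2$. The total variance is at most $\gamma t^2$ and
the mean is at most $t$. Since $(a-\sqrt t)_+\le(a^2-t)_+/(2\sqrt t)$ for
$a\ge0$,
\begin{equation}\label{eqn:conc}
\rms{\left(\TNorm{X'z}-\sqrt t\right)_+}\le\tfrac12\sqrt{\gamma t}.
\end{equation}

We now pass to the inverse. Let $C=\sum_ec_eA_e$ and $\bar C=\sum_e\bar c_eA_e$.
Then $C=\mathcal T(X')/\gamma=X-X'$. By the guarantee of \textsc{BSS},
$$M=I+\alpha X+N,\qquad N=Z_1+Z_2-\alpha\bar C,$$
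where $Z_1$ and $Z_2$ are the errors contributed by $\gamma s^{(1)}$ and
$s^{(2)}$. The matrix $Z_1$ is not random, and
$$\TNorm{Z_1}\le\gamma\delta=\sqrt{\gamma t},\qquad
\TNorm{Z_2}\le2\gamma^2\delta=2\gamma^{3/2}\sqrt t,\qquad
\TNorm N\le2\gamma^2 .$$
Also, $M\succeq\gamma(1-\delta)I\succeq(\gamma/2)I$. Put $y=\alpha X'z+Z_1z$, so
that $(M-I)z=y+\alpha(C-\bar C)z+Z_2z$. Then
\begin{equation}\label{eqn:residual}
M^{-1}z-z+y=M^{-1}\left(\alpha Xy+Ny-\alpha(C-\bar C)z-Z_2z\right).
\end{equation}
We bound the four terms in parentheses in turn.

For the first, write $XX'z=\sum_{e\ne f}X_eX'_fz+\sum_eX_eX'_ez$. In the first
sum, terms belonging to different unordered pairs are uncorrelated. Its mean
squared norm is thus at most
$$2\sum_{e\ne f}\Expect{\TNormS{X_eX'_fz}}\le2t\sum_f\Expect{\TNormS{X'_fz}}
\le2t^2.$$
The second sum has independent terms and total variance at most $t^3$. Its mean
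$\Expect{XX'z}$ has norm at most $t$, because
$\Expect{\ip{Xa}{X'z}}\le t$ for every unit vector $a$, by
eqn.~(\ref{eqn:second}). Since also $\rms{XZ_1z}\le\sqrt\gamma\,t$, we get
$\rms{Xy}\le4t$. For the second term, $\rms y\le2\sqrt t$ gives
$\rms{Ny}\le4\gamma^2\sqrt t$.

For the third, eqns.~(\ref{eqn:summands}) and~(\ref{eqn:cov}) show that $c_e$ is
a sum of independent centered terms, each at most $t/\gamma$ in absolute value,
with total variance at most $t/(4\gamma)$. Hence
$$\Expect{c_e^4}\le3\left(\frac t{4\gamma}\right)^2
+\left(\frac t\gamma\right)^2\frac t{4\gamma}\le\frac{t^2}{\gamma^2}.$$
Using $|c_e-\bar c_e|\le c_e^2/\gamma^2$ and
$C-\bar C=U^T\operatorname{diag}(c-\bar c)U$, we obtain
$$\Expect{\TNormS{(C-\bar C)z}}\le\sum_e\Expect{(c_e-\bar c_e)^2}(u_e^Tz)^2
\le\frac{t^2}{\gamma^6}\le\gamma^3t .$$
The fourth term has norm at most $2\gamma^{3/2}\sqrt t$.

The four bounds add up to at most $7\gamma^{3/2}\sqrt t$, so
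eqn.~(\ref{eqn:residual}) gives $\rms{M^{-1}z-z+y}\le14\sqrt{\gamma t}$.
Combining this with $\TNorm y\le\TNorm{X'z}+\sqrt{\gamma t}$ and
eqn.~(\ref{eqn:conc}),
$$\rms{\left(\TNorm{M^{-1}z-z}-\sqrt t\right)_+}\le16\sqrt{\gamma t}.$$
By Markov's inequality,
$\TNorm{M^{-1}z-z}\le(1+\gamma^{1/3})\sqrt t=\sqrt\epsilon$ except with
probability $256\gamma^{1/3}$. Adding the probability of a reset completes the
proof.
\end{Proof}

\subsection{Running time}

Algorithm~\ref{alg:main} performs one SVD, two calls to \textsc{BSS}, one linear
solve in dimension $\rho^2$, and the final sparse solve. It thus uses a number
of arithmetic operations polynomial in $m$, $n$, and $1/\epsilon$. Only the last
step depends on $b$. We have not optimized the exponent $1/27$, and
Theorem~\ref{thm:main} is informative only for very small $\epsilon$. For
moderate $\epsilon$ one should use Theorem~\ref{thm:deletion} below.

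\subsection{A matching lower bound}

The complete graph, the usual hard instance for spectral sparsification, is
easy here. A star with a uniformly random center and edge weights $n$
reproduces $x_{opt}$, up to a constant shift, everywhere except at the center,
so its mean relative squared error is at most $1/n$. We use instead a graph in
which most vertices must estimate an average from a few samples.

\begin{theorem}\label{thm:lower}
Fix $\epsilon\in(0,1/25)$ and $p\in(0,1)$. There are connected graphs with
arbitrarily large $n$ such that the following hold for every random reweighted
subgraph, with $r=(1-5\sqrt\epsilon)n/\epsilon$.
\begin{enumerate}
\item If it always has at most $r$ edges, then for some $b$,
eqn.~(\ref{eqn:goal}) holds with probability at most $p$.
\item If it has at most $r$ edges in expectation, then for some $b$,
$\Expect{\LNormS{x_{opt}-\tilde x_{opt}}}>\epsilon\LNormS{x_{opt}}$.
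\end{enumerate}
\end{theorem}

\begin{Proof}
Let $a=\lceil\epsilon^{-1/2}\rceil$ and $D=\lceil\epsilon^{-2}\rceil$. Draw signs
$\omega_1,\ldots,\omega_D$ from P\'olya's urn: given the first $j$ signs, the
next has mean $\mu_j=(\omega_1+\cdots+\omega_j)/(a+j)$. Their joint law $\pi$ is
exchangeable and gives every sequence a positive rational probability. The
$\mu_j$ form a martingale, and $\Expect{\omega_2\mid\omega_1}=\omega_1/(a+1)$,
whence $\Expect{\mu_j^2}=\frac1{a+1}(1-\frac a{a+j})$. The average of all $D$
signs is $\bar\omega=\frac{a+D}D\mu_D$. So the error in predicting it from $d$
of them is
\begin{equation}\label{eqn:mmse}
\Expect{\left(\bar\omega-\Expect{\bar\omega\mid\omega_1,\ldots,\omega_d}\right)^2}
\ge\Expect{\mu_D^2}-\Expect{\mu_d^2}\ge\phi(d),
\end{equation}
where $\phi(d)=\frac a{a+1}\left(\frac1{a+d}-\frac1D\right)$ is convex and
decreasing.

Let $q$ be a large integer, chosen below. The graph is bipartite. One side
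consists of the $2^q$ \emph{hubs} $h\in\{\pm1\}^q$. The other consists of
$N\ge2^q/\sqrt\epsilon$ \emph{clients}, each labeled by a $q\times D$ sign
matrix. We choose the multiplicities of the labels so that the rows of a
uniformly random client are independent with law $\pi$. A client $v$ is joined
by unit-weight edges to its columns $h_1(v),\ldots,h_D(v)$, and parallel edges
are merged by adding weights. This graph is connected. Let $\bar h(v)$ be the
average of the columns of $v$.

Let $v$ be a uniform client and $h$ a uniform column of $v$. For any vector
$f$ on the vertices, $f^TLf=ND\,\Expect{(f(v)-f(h))^2}$. The
hub--client--hub random walk has the eigenfunctions $\prod_{i\in I}h(i)$, for
$I\subseteq[q]$, with eigenvalues $\frac1D+(1-\frac1D)(a+1)^{-|I|}$. Let
$\nu<1$ be this value for $|I|=1$. The conditional expectation operator from
clients to hubs then has second singular value $\sqrt\nu$, and so
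\begin{equation}\label{eqn:poincare}
\Expect{(f(v)-f(h))^2}\ge\Var{f(v)}-\Var{\Expect{f(v)\mid h}}
\ge(1-\nu)\Var{f(v)}.
\end{equation}
For $g\in\R^q$ define $x_g(h)=\ip gh$ and $x_g(v)=\ip g{\bar h(v)}$, and take
$b=Lx_g$. Then $b$ vanishes on the clients, and $x_{opt}$ equals $x_g$ up to a
constant. Since $\Expect{\bar\omega^2}=\nu$, we have
$\LNormS{x_{opt}}=ND(1-\nu)\TNormS g$.

Now fix a reweighted subgraph with $r'$ edges, possibly disconnected. By
linearity, $\tilde x_{opt}(u)=\ip g{P(u)}$ for some vectors $P(u)\in\R^q$. Let
$Q$ be the covariance matrix of $\mathcal E(v)=P(v)-\bar h(v)$ over a uniform
client, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. By
eqn.~(\ref{eqn:poincare}),
\begin{equation}\label{eqn:Q}
\frac{\LNormS{x_{opt}-\tilde x_{opt}}}{\LNormS{x_{opt}}}\ge\frac{g^TQg}{\TNormS g}.
\end{equation}
We claim that, for every integer $J$ with $0\le J\le q$,
\begin{equation}\label{eqn:tail}
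\sum_{i>J}\lambda_i\ge q\,\phi(r'/N)-2^{D+2}\left(\sqrt q+J+2D+2\right).
\end{equation}

To prove this, let $\ip g{P'(u)}$ be the average of $b$ over the component of
the subgraph that contains $u$. At a client,
$(\tilde L\tilde x_{opt})(v)=-\ip g{P'(v)}$. Choose $S(v)\subseteq[D]$ so as to
index each neighbor of $v$ in the subgraph exactly once. It follows that $P(v)$
lies in the span of the vectors $P(h_j(v))$ and $P'(h_j(v))$, $j\in S(v)$. This
includes the case of an isolated client, for which $P(v)=0$.

Let $F$ be the span of the mean of $\mathcal E(v)$ and the top $J$ eigenvectors
of $Q$. For a \emph{fixed} $S\subseteq[D]$, write $h_S=(h_j)_{j\in S}$ and
$\zeta_S=\bar h-\Expect{\bar h\mid h_S}$. Let $F_S$ be the span of $F$, of
$\Expect{\bar h\mid h_S}$, and of $P(h_j),P'(h_j)$ for $j\in S$. Then
$$\sum_{i>J}\lambda_i\ge\Expect{\dist(\mathcal E(v),F)^2}
\ge\Expect{\dist\left(\zeta_{S(v)},F_{S(v)}\right)^2}.$$
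For fixed $S$, the coordinates of $\zeta_S$ are independent and bounded by $2$
in absolute value. Thus $\TNormS{\zeta_S}$ has standard deviation at most
$4\sqrt q$, and its mean is at least $q\phi(|S|)$ by eqn.~(\ref{eqn:mmse}).
Given $h_S$, the coordinates remain independent and centered, while $F_S$ is a
fixed space of dimension at most $J+2D+2$. The projection of $\zeta_S$ onto
$F_S$ therefore has mean squared norm at most $4(J+2D+2)$. Hence
$$\Expect{\left(q\phi(|S|)-\dist(\zeta_S,F_S)^2\right)_+}
\le4\left(\sqrt q+J+2D+2\right).$$
Summing over all $2^D$ sets accounts for the dependence of $S(v)$ on $v$. Since
$\Expect{|S(v)|}=r'/N$, Jensen's inequality now gives eqn.~(\ref{eqn:tail}).

Because $n\le(1+\sqrt\epsilon)N$ and $a\le2/\sqrt\epsilon$, we have
$a+r/N\le(1-2\sqrt\epsilon)/\epsilon$. Therefore
$$\phi(r/N)\ge\frac1{1+\sqrt\epsilon}
\left(\frac\epsilon{1-2\sqrt\epsilon}-\epsilon^2\right)
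\ge\epsilon':=\frac{1+2\sqrt\epsilon}{1+\sqrt\epsilon}\,\epsilon>\epsilon .$$
Choose $\theta\in(0,1)$ with $(1-\theta)^2\epsilon'>(1+\theta)\epsilon$, and then
$J\ge4/(p\theta^2)$. Finally choose $q\ge J$ so large that the subtracted term
in eqn.~(\ref{eqn:tail}) is at most $\theta q\epsilon'$.

For the first statement, suppose $r'\le r$ and let $g$ be standard Gaussian.
Replace each $\lambda_i$ by $\min\{\lambda_i,\lambda_J\}$. This can only decrease
$g^TQg$. The new quadratic form has some mean $\Theta\ge(1-\theta)q\epsilon'$,
and its eigenvalues are at most $\Theta/J$, so its variance is at most
$2\Theta^2/J$. By Chebyshev's inequality, each of the events
$g^TQg<(1-\theta)^2q\epsilon'$ and $\TNormS g>(1+\theta)q$ has probability at
most $p/2$. Outside them, eqn.~(\ref{eqn:Q}) contradicts eqn.~(\ref{eqn:goal}).
This holds for each subgraph, so averaging over the subgraph yields a suitable
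$g$.

For the second statement, use eqn.~(\ref{eqn:tail}) with $J=0$ and Jensen's
inequality over $r'$ to get $\Expect{\tr Q}>q\epsilon$. By eqn.~(\ref{eqn:Q}),
some standard basis vector $g$ is suitable.
\end{Proof}

\section{Unbiased solutions and accuracy at every vertex}\label{sxn:deletion}

Independent sampling makes $\tilde L$ an unbiased estimate of $L$. In this
section we make $\tilde L^\dagger$ an unbiased estimate of $L^\dagger$ instead.
The solution then evolves as a martingale, and its error can be bounded
directly in more than one norm.

\subsection{An edge-deletion algorithm}

Random single-edge moves that preserve the expected pseudoinverse were used by
Li and Schild~\cite{LS18} and by Bravo-Hermsdorff and Gunderson~\cite{BG19}; the
delete-or-reweight move in Algorithm~\ref{alg:deletion} is among those
of~\cite{BG19}. Our contribution is the choice of rates and the resulting
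bounds.

\begin{algorithm}[ht]
\begin{framed}
\textbf{Input:} A Laplacian $L$, and parameters $t>0$,
$\tau\in(0,1-\frac1{2n}]$, $\lambda\in\{0,1\}$.

\textbf{Output:} A reweighted subgraph $\tilde L$ with weights $\tilde w_e$.

\begin{enumerate}
\item Set $\tilde w=w$, $\eta=1/(2n)$, $T=\lceil4nm^2t\rceil$, and $\Delta=t/T$.
\item \textbf{Repeat} $T$ times:
\begin{itemize}
\item For each surviving edge, compute
$$\tilde\ell_e=\tilde w_eB_e^T\tilde L^\dagger B_e,\qquad
\sigma_e=\tilde w_eB_e^T\tilde L^\dagger L\tilde L^\dagger B_e
+\lambda\tilde\ell_e+\frac1{2m}.$$
Call the edge \emph{eligible} if $\tilde\ell_e<\tau$.
\item Select at most one eligible edge, choosing $e$ with probability
$$\pi_e=\Delta\cdot\frac{1-\eta}\eta\cdot\frac{(1-\tilde\ell_e)^2}{\sigma_e}.$$
\item If $e$ was selected, delete it with probability $\eta$. Otherwise
multiply $\tilde w_e$ by $(1-\tilde\ell_e)/(1-\eta-\tilde\ell_e)$.
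\end{itemize}
\item Return $\tilde L$.
\end{enumerate}
\end{framed}
\caption{Unbiased edge deletion.}\label{alg:deletion}
\end{algorithm}

The selection is well defined because $\sum_e\pi_e\le4nm^2\Delta\le1$. Only
edges with $\tilde\ell_e<1$ are deleted, so the rank never drops. Each round
takes polynomial time.

\subsection{Accuracy in the energy norm}

\begin{theorem}\label{thm:deletion}
The output of Algorithm~\ref{alg:deletion} has at most
$\rho/\tau+(1+\lambda)n/t$ edges in expectation, and for every $b\in\R^n$,
$$\Expect{\tilde x_{opt}}=x_{opt},\qquad
\Expect{\LNormS{x_{opt}-\tilde x_{opt}}}\le t\LNormS{x_{opt}}.$$
In particular, let $\epsilon\in(0,1)$, take $t=\epsilon/(1-\epsilon)$,
$\tau=1-\eta$, and $\lambda=0$, and multiply the output by $1+t$. The resulting
subgraph has at most $n/\epsilon$ edges in expectation and satisfies
$$\Expect{\LNormS{x_{opt}-\tilde x_{opt}}}\le\epsilon\LNormS{x_{opt}}.$$
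\end{theorem}

\begin{Proof}
At the start of a round, let $v_e=\sqrt{\tilde w_e/w_e}\,u_e$ and
$K=M^{-1}=(\sum_ev_ev_e^T)^{-1}$. Then $\tilde\ell_e=v_e^TKv_e$, and the first
term of $\sigma_e$ is $\TNormS{Kv_e}$. If $e$ is selected, the
Sherman--Morrison formula gives the new inverse as
\begin{equation}\label{eqn:SM}
K'=K+\theta Kv_ev_e^TK,\qquad
\theta=\frac1{1-\tilde\ell_e}\cdot
\begin{cases}1&\text{with probability }\eta,\\
-\eta/(1-\eta)&\text{otherwise.}\end{cases}
\end{equation}
Consequently,
\begin{equation}\label{eqn:theta}
\Expect{\theta\mid e}=0,\qquad \pi_e\,\Expect{\theta^2\mid e}=\Delta/\sigma_e.
\end{equation}
Thus the successive inverses $K_0=I,K_1,\ldots,K_T$ form a martingale, which
proves unbiasedness. Moreover, conditionally on the past,
$$\Expect{(K'-K)^2}=\Delta\sum_{e\text{ eligible}}
\frac{\TNormS{Kv_e}}{\sigma_e}Kv_ev_e^TK\preceq\Delta KMK=\Delta K.$$
Martingale increments are orthogonal and $\Expect{K_j}=I$, so
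$\Expect{(K_T-I)^2}\preceq tI$. By eqn.~(\ref{eqn:normalized}), this is the error
bound.

We now count edges. Suppose that $k$ edges survive at the start of a round.
Their scores $\tilde\ell_e$ sum to $\rho$, and an ineligible edge has
$1-\tilde\ell_e\le(1/\tau-1)\tilde\ell_e$. Hence
$\sum_{e\text{ eligible}}(1-\tilde\ell_e)\ge k-\rho/\tau$. Also,
$\sum_e\sigma_e\le\tr K+\lambda\rho+1/2$. By the Cauchy--Schwarz inequality, the
round deletes an edge with conditional probability
$$\Delta(1-\eta)\sum_{e\text{ eligible}}\frac{(1-\tilde\ell_e)^2}{\sigma_e}
\ge\Delta(1-\eta)\frac{(k-\rho/\tau)_+^2}{\tr K+\lambda\rho+1/2}.$$
The denominator has mean $(1+\lambda)\rho+1/2\le(1+\lambda)(1-\eta)n$. Let $a_j$
be the expected number of edges after $j$ rounds, minus $\rho/\tau$. A second
application of Cauchy--Schwarz gives
$$a_j-a_{j+1}\ge\frac{\Delta\,(a_j)_+^2}{(1+\lambda)n}.$$
If $a_T>0$, then all $a_j$ are positive and
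$1/a_{j+1}-1/a_j\ge\Delta/((1+\lambda)n)$. Summing over $j$ gives
$a_T\le(1+\lambda)n/t$, as required.

For the last statement, $\rho/(1-\eta)\le n$, so the expected number of edges
is at most $n+n/t=n/\epsilon$. After rescaling, the variance and the squared
bias add up to at most $(t+t^2)/(1+t)^2=\epsilon$ times $\LNormS{x_{opt}}$.
\end{Proof}

By the second part of Theorem~\ref{thm:lower}, the bound $n/\epsilon$ is optimal
up to a factor $1-5\sqrt\epsilon$.

\subsection{Accuracy in the maximum norm}

The energy norm can hide large errors at weakly attached vertices. Consider a
triangle in which the edge $uv$ has weight $1$ and both edges at the third
vertex have a small weight $\mu$. Deleting one light edge and doubling the
other gives a $(1\pm\sqrt\mu)$ spectral approximation. Yet, for $b=1_u-1_v$, the
potential of the third vertex moves from the middle of the range to one end.
Thus no spectral guarantee implies eqn.~(\ref{eqn:maxgoal}). This error measure
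is familiar from local solvers~\cite{AKP19}, but we are not aware of an earlier
sparsification theorem that achieves it on arbitrary graphs.

\begin{definition}
Let $G$ be connected. For a vertex $o$ and $c\in\R^n$, let $\Gamma_oc$ be the
vector $f$ with $f(o)=0$ and $(Lf)(u)=c(u)$ for all $u\ne o$. For a nonzero $b$
whose entries sum to zero, let
$$\kappa(b)=\min_o\frac{\INorm{\Gamma_o|b|}}{\INorm{\Gamma_ob}},$$
where the absolute value is taken entrywise.
\end{definition}

The matrix $\Gamma_o$ is symmetric and entrywise nonnegative, so
$\kappa(b)\ge1$. Equality holds if $b$ has only one negative entry or only one
positive entry. This case includes point-to-point electrical flows and the
systems that define hitting probabilities and hitting times of random walks.

\begin{theorem}\label{thm:max}
Let $G$ be connected, and run Algorithm~\ref{alg:deletion} with $\lambda=1$ and
$\tau=t\le1/2$, so that at most $3n/t$ edges remain in expectation. For every
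nonzero $b$ whose entries sum to zero, and every $\epsilon\in(0,1)$,
$$\Prob{\INorm{x_{opt}-\tilde x_{opt}}^2>\epsilon\INorm{x_{opt}}^2}
\le4n\exp\left(-\frac\epsilon{352\,\kappa(b)\,t}\right).$$
Consequently, for any $\kappa\ge1$ there is a random reweighted subgraph with
$O(\kappa\frac n\epsilon\log n)$ edges such that, for each $b$ with
$\kappa(b)\le\kappa$, eqns.~(\ref{eqn:goal}) and~(\ref{eqn:maxgoal}) both hold
with probability at least $2/3$.
\end{theorem}

\begin{Proof}
Let $o$ attain $\kappa(b)$, and let $\tilde\Gamma$ be the matrix $\Gamma_o$ of the
current graph. Fix $c\in\R^n$ and $v\ne o$, and put $f=\tilde\Gamma c$ and
$g=\tilde\Gamma1_v\ge0$. The number $f(v)$ is a fixed linear function of
$\tilde L^\dagger$, so it is a martingale. By eqn.~(\ref{eqn:SM}), selecting $e$
changes it by
$$\theta\,i_e\,B_e^Tf,\qquad\text{where } i_e=\tilde w_eB_e^Tg .$$
We use two bounds on the current $i_e$ through the edge $e=uu'$:
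\begin{equation}\label{eqn:current}
|i_e|\le\tilde\ell_e,\qquad |i_e|\le\tilde w_e\left(g(u)+g(u')\right).
\end{equation}
The second holds because $g\ge0$. For the first, let
$\varphi=\tilde L^\dagger B_e$. By symmetry, $B_e^Tg=\varphi(v)-\varphi(o)$. By
the maximum principle, $\varphi$ attains its extreme values at $u$ and $u'$,
and these differ by $\tilde\ell_e/\tilde w_e$.

Since $\sigma_e\ge\tilde\ell_e$, eqns.~(\ref{eqn:theta}) and~(\ref{eqn:current})
bound the conditional variance of the increment by
\begin{align*}
\Delta\sum_e\frac{i_e^2}{\tilde\ell_e}(B_e^Tf)^2
&\le\Delta\sum_ug(u)\sum_{u'}\tilde w_{uu'}\left(f(u)-f(u')\right)^2\\
&=\Delta\sum_ug(u)\left(2f(u)(\tilde Lf)(u)-(\tilde Lf^2)(u)\right)\\
&=\Delta\Big(2\sum_ug(u)f(u)c(u)-f(v)^2\Big)
\ \le\ 2\Delta\INorm f\INorm{\tilde\Gamma|c|}.
\end{align*}
Here $f^2$ is the entrywise square, and we used $\tilde Lg=1_v-1_o$ and
$f(o)=g(o)=0$. An eligible edge has $\tilde\ell_e<t$ and $|\theta|\le2$, so the
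increment itself is at most $4t\INorm f$ in absolute value.

We finish with a stopping argument of the kind used for resparsification
in~\cite{KPPS17}. Let $H=\INorm{\Gamma_ob}$, $Y=\INorm{\Gamma_o|b|}=\kappa(b)H$,
and $\delta=\sqrt\epsilon/4$. Stop the process as soon as
$$\INorm{\tilde\Gamma b-\Gamma_ob}>\delta H\qquad\text{or}\qquad
\INorm{\tilde\Gamma|b|-\Gamma_o|b|}>Y.$$
Every round that is executed begins with $\|\tilde\Gamma b\|_\infty\le2H$ and
$\|\tilde\Gamma|b|\|_\infty\le2Y$. For $c=b$, each stopped coordinate therefore
has increments at most $8tH$ and total conditional variance at most $8tHY$. For
$c=|b|$, the bounds are $8tY$ and $8tY^2$. By Theorem~\ref{thm:freedman} of the
Appendix and a union bound, the probability of ever stopping is at most
$$2n\exp\left(-\frac{\delta^2}{22\,\kappa(b)\,t}\right)
+2n\exp\left(-\frac1{22\,t}\right)
\le4n\exp\left(-\frac\epsilon{352\,\kappa(b)\,t}\right).$$
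The vectors $x_{opt}$ and $\tilde x_{opt}$ are obtained from $\Gamma_ob$ and
$\tilde\Gamma b$ by subtracting their means. So, if the process never stops,
$\INorm{x_{opt}-\tilde x_{opt}}\le2\delta H\le4\delta\INorm{x_{opt}}$. This proves
the tail bound.

For the consequence, take $t=\epsilon/(352\kappa\ln(24n))$, and replace the
output by a spanning tree if it has more than $36n/t$ edges. By Markov's
inequality, this happens with probability at most $1/12$. For the original
output, eqn.~(\ref{eqn:goal}) fails with probability at most
$t/\epsilon\le1/12$, by Theorem~\ref{thm:deletion}, and eqn.~(\ref{eqn:maxgoal})
fails with probability at most $1/6$.
\end{Proof}

\subsection{The logarithm is necessary in the maximum norm}

\begin{theorem}\label{thm:maxlower}
There are an absolute constant $c_0>0$ and connected graphs with arbitrarily
large $n$ such that the following holds for $n^{-1/4}\le\epsilon\le10^{-3}$. For
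every random reweighted subgraph with at most $c_0\frac n\epsilon\log n$ edges,
there is a $b$ with $\kappa(b)=1$ for which eqn.~(\ref{eqn:maxgoal}) holds with
probability $o(1)$ as $n\to\infty$.
\end{theorem}

\begin{Proof}
Take $k$ disjoint unit-weight copies of $K_{k,k}$, called blocks, and call the
two sides of each block hubs and clients. Join every hub to a new vertex $o$
with weight $k$, and attach $6k^2-1$ pendant vertices to $o$. Thus $n=8k^2$.
Give the hubs independent uniform signs $\omega_h$. Define $f(h)=3+\omega_h$ on
hubs, $f(v)=3+\bar\omega$ on clients, where $\bar\omega$ is the average sign in
the block, and $f=0$ elsewhere. Then $b=Lf$ is nonnegative away from $o$, so
$\kappa(b)=1$, and $b$ vanishes on clients. The mean of $f$ lies in $[1/2,1]$.
Hence $\INorm{x_{opt}}\le4$, with $x_{opt}\ge1$ on the blocks and
$x_{opt}\le-1/2$ elsewhere.

Let $J=\lfloor\frac13\ln k\rfloor$ and $d=\lfloor J/(1000\epsilon)\rfloor\ge J$.
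Fix a subgraph with at most $k^2d/2=\Theta(\frac n\epsilon\log n)$ edges. By
averaging, it suffices to show that eqn.~(\ref{eqn:maxgoal}) holds with
probability $o(1)$ over the signs, uniformly in the subgraph.

If it holds, every entry has error at most $4\sqrt\epsilon<1/2$, so
$\tilde x_{opt}$ has the same signs as $x_{opt}$. Since $\tilde x_{opt}$ sums to
zero on each component, each component contains both signs, and therefore
contains $o$. We may thus assume that the subgraph is connected. For each
client $v$, the value $\tilde x_{opt}(v)$ is then a fixed convex combination
$\sum_hc_h\tilde x_{opt}(h)$ over its neighbors, and eqn.~(\ref{eqn:maxgoal})
forces
\begin{equation}\label{eqn:forced}
\Big|\sum_hc_h\omega_h-\bar\omega\Big|\le8\sqrt\epsilon .
\end{equation}

At least $k/2$ blocks contain a client with at most $d$ neighbors. For such a
client, split the neighbors into $J$ groups of size at most $2d/J$. By the
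Paley--Zygmund inequality and symmetry, each group's contribution to
$\sum_hc_h\omega_h$ is at least half the Euclidean norm of its coefficients with
probability at least $3/32$. These norms sum to at least $\sqrt{J/(2d)}$. So,
with probability at least $(3/32)^J\ge k^{-0.8}$,
$$\sum_hc_h\omega_h\ge\sqrt{J/(8d)}>11\sqrt\epsilon.$$
The blocks are independent, so with probability $1-o(1)$ this happens in some
block. By Hoeffding's inequality, with probability $1-o(1)$ every block has
$|\bar\omega|\le\sqrt\epsilon$. Together these two events contradict
eqn.~(\ref{eqn:forced}).
\end{Proof}

\section{Conclusion}

We have shown that the worst-case number of edges for Problem~\ref{prob:main}
is $(1+o(1))n/\epsilon$ for small $\epsilon$ and large $n$. For single-sink
systems in the maximum norm it is $\Theta(\frac n\epsilon\log n)$, in the range
covered by Theorem~\ref{thm:maxlower}. The proofs of Theorems~\ref{thm:main}
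and~\ref{thm:deletion} use only that $\sum_eu_eu_e^T=I$, so they apply to row
sampling for any system $\Phi^T\Phi x=b$, with $n$ replaced by $\rho+1$.

Three questions remain. Can the optimal constant be attained in nearly-linear
time? Does it decrease if $\tilde L$ may use edges that are not in $G$, a case
that our lower bounds do not cover? Finally, can the factor $\kappa(b)$ in
Theorem~\ref{thm:max} be replaced by a polylogarithmic one for all $b$?

\section*{Appendix}

We state the two results from the literature on which the upper bounds rely.
The first is due to Batson, Spielman, and Srivastava~\cite{BSS12}.

\begin{theorem}\label{thm:bss}
Let $v_1,\ldots,v_m\in\R^\rho$, let $S=\sum_iv_iv_i^T$, and let $d>1$. A
deterministic algorithm, running in time polynomial in $m$, $\rho$, and $d$,
finds $s_i\ge0$, at most $\lceil d\rho\rceil$ of them nonzero, such that
$$\left(1-1/\sqrt d\right)^2S\preceq\sum_is_iv_iv_i^T\preceq
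\left(1+1/\sqrt d\right)^2S.$$
\end{theorem}

The routine $\textsc{BSS}(a,\delta)$ applies this theorem to the vectors
$\sqrt{a_e}\,u_e$ with $d=4/\delta^2$, and returns the multipliers
$s_ea_e/(1+1/d)$. The second result is Freedman's inequality~\cite{Fre75}.

\begin{theorem}\label{thm:freedman}
Let $Y_0=0,Y_1,\ldots,Y_T$ be a real martingale. Suppose that, almost surely,
its increments are at most $R$ in absolute value and their conditional
variances sum to at most $W$. Then, for every $a>0$,
$$\Prob{\max_j|Y_j|\ge a}\le2\exp\left(-\frac{a^2}{2W+2Ra/3}\right).$$
\end{theorem}

\end{document}
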